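# Capacity of Symmetric Private Information Retrieval for Unknown Quantum Files with Colluding Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Hayashi and Song covers quantum secret sharing with classical and quantum secrets, but it covers symmetric private information retrieval (SPIR) only with classical files. This paper studies the remaining quantum-quantum (QQ) setting. A dealer encodes one copy of $f\ge2$ unknown quantum files into $n$ servers. An honest user then retrieves one file in one round, with zero error and perfect secrecy. Storage and upload are unrestricted.

Suppose that any $r$ answers suffice and any $t$ servers may collude, where $1\le t<r$ and $n/2<r\le n$. When $r-t\le n/2$, we show that the capacity is exactly $\min\{r-t,(2r-n)/f\}/n$. When $r-t>n/2$, the capacity converges as $f\to\infty$ to $\delta/n$ for odd $n$ and to $(\delta-\frac1{4\delta})/n$ for even $n$, where $\delta=r-t-\frac{n-1}2$. Both results hold with or without prior entanglement between the user and the servers. We also determine which general access structures admit a positive rate independent of $f$, and we characterize a class of linear protocols by multiplicative monotone span programs.

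## I. Introduction

In private information retrieval (PIR) [2], a user obtains one of $f$ files from several servers and hides its index from them. In symmetric PIR (SPIR) [3], the user also learns nothing about the other files. Quantum answers are known to improve the rate at which classical files can be retrieved [4], [5].

Hayashi and Song [1] described the quantum versions of secret sharing (SS) and SPIR by multi-target monotone span programs (MMSPs). For SS they treat three settings: classical-quantum (CQ), entanglement-assisted (EA), and quantum-quantum (QQ). For SPIR they treat only the first two. In both, the same MMSP gives an SS protocol and an SPIR protocol, and the rate does not depend on $f$. They explain in [1, Remark 5] that their method does not extend to quantum files, since separate servers cannot perform a joint encoding.

A joint encoding is possible, however, when the files are stored. This leads to the question of this paper: **if a dealer encodes unknown quantum files into the servers, as in QQSS, at what rate can one of them be retrieved privately?** We call this task QQSPIR. Unknown states cannot be replicated, so the choice of the storage code is part of the problem.

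The closest studies are [6] and [7]. The paper [6] considers one server that holds unknown states, which is called the blind setting. It shows that downloading everything is optimal without prior entanglement, and it gives an efficient interactive protocol for an honest server with prior entanglement. The two-server protocols of [6], [7] are for the visible setting, where both servers know classical descriptions of the states. To our knowledge, the blind setting with several servers has not been analyzed. Table I gives a comparison.

**Table I. Comparison of quantum SPIR and PIR results**

| | Files | Servers | Result |
|---|---|---|---|
| [1] | classical | general access structure | EA rate $2(r-t)/n$ for thresholds |
| [6] | quantum, blind | one | full download without prior entanglement |
| [6], [7] | quantum, visible | two | protocols whose download is exponential in the file length for general states |
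| This paper | quantum, blind | general access structure | order of the capacity in $f$, and its limit for all thresholds |

We find that QQSPIR behaves differently from QQSS. With the thresholds in the abstract, QQSS is possible whenever $r>n/2$. QQSPIR with a rate independent of $f$ is possible exactly when $r-t>n/2$. Below this boundary we determine the capacity for every $f$. Above it we determine the capacity up to an additive term $2t/f$, and hence its limit. The limit is always less than $1/2$.

For odd $n$ and $r=n$, the limit equals the asymptotic capacity $1-(X+t)/n$ of classical PIR whose storage is secure against $X$ servers, due to Jia, Sun, and Jafar [8], at $X=(n-1)/2$. Our converse borrows their idea of conditioning on the storage of some servers. Our model imposes no security on the storage, however, and the storage may reveal the files gradually. We therefore compare conditioning sets of all sizes, and apply the no-cloning principle to every complementary pair.

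For achievability, we show that the condition to be added to an MMSP is a symplectic form of the multiplication property of Cramer, Damgård, and Maurer [9]. The threshold construction uses quantum polynomial codes [11] and polynomial queries of the type used in [8], [12].

Section II collects preliminaries, and Section III defines the model. Section IV states the capacity results without proofs. Sections V and VI construct protocols, and Section VII proves the upper bounds. Sections VIII and IX contain examples and conclusions. The appendices prove the existence of the required MMSPs and codes.

## II. Preliminaries

### A. Stabilizer formalism

Let $\mathbb F$ be a finite field of odd order $q$, and let $\psi$ be a nontrivial additive character. A *symplectic space* $V$ is a vector space with a nondegenerate alternating form $[\cdot,\cdot]$. A subspace $N$ is *isotropic* if $N\subset N^\perp$. A direct sum $V=\bigoplus_{j=1}^nV_j$ carries the sum of the forms. For a subspace $\Lambda\subset V$ and $A\subset[n]$, we write $\Lambda[A]$ for the vectors of $\Lambda$ that vanish outside $A$.

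A *Weyl system* for $V$ is a family of unitaries satisfying
$$W(v)W(v')=\psi(\tfrac12[v,v'])\,W(v+v').$$
We use the following standard facts [15].

- **(W1)** There is a unique irreducible Weyl system up to unitary equivalence. It acts on a space $\mathcal H(V)$ of dimension $q^{\dim V/2}$, and its operators form an orthogonal basis of the operators on $\mathcal H(V)$. Every Weyl system is equivalent to $W(v)\otimes I$. Direct sums of spaces correspond to tensor products.
- **(W2)** If $N$ is isotropic, $\sigma_N:=\sum_{v\in N}W(v)/\dim\mathcal H(V)$ is a state. The value $\operatorname{Tr}W(v)\sigma_N$ is $1$ for $v\in N$ and $0$ otherwise.
- **(W3)** Let $N$ be isotropic, let $Z$ be symplectic, and let $\iota:Z\to N^\perp$ be linear and preserve the forms. Then there is an isometry $J:\mathcal H(Z)\to\mathcal H(V)$ such that $W(\iota z+v)J=JW(z)$ for $z\in Z$ and $v\in N$.

Fact (W3) follows by applying (W1) to the operators $W(\iota z)$ on the support of $\sigma_N$.

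For distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$, put $\kappa_j:=\prod_{i\ne j}(\alpha_j-\alpha_i)^{-1}$. Lagrange interpolation gives
$$\sum_j\kappa_j\,p(\alpha_j)=0\qquad\text{whenever }\deg p\le n-2.\tag{1}$$

### B. Information quantities

We write $H$ for the von Neumann entropy and $I$ for the mutual information. Besides the chain rule, we use the following facts [16].

- **(I1)** $|H(D|Y)|\le\log\dim D$. Hence $I(R;D|Y)\le2\log\dim D$.
- **(I2)** Applying a channel to $Y$ does not decrease $H(D|Y)$.
- **(I3)** $I(R;Y)+I(R;Y')\le2\log\dim R$ for disjoint systems $R,Y,Y'$.

Fact (I3) follows from weak monotonicity. It is the form of the no-cloning principle that we use.

### C. Access structures and MMSPs

An *access structure* on $[n]$ consists of an increasing family $\mathfrak A$ and a decreasing family $\mathfrak B$ that are disjoint. We assume $[n]\in\mathfrak A$ and $\emptyset\in\mathfrak B$. The $(r,t,n)$ structure has $\mathfrak A=\{A:|A|\ge r\}$ and $\mathfrak B=\{B:|B|\le t\}$.

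We use MMSPs in a dual form. Let $X=\bigoplus_jX_j$ and $Z$ be symplectic spaces with $\dim X_j=2d_j$ and $\dim Z=2L>0$. An *MMSP* is a subspace $\Lambda\subset X$ together with a linear map $\pi:\Lambda\to Z$. We say that it

- *accepts* $\mathfrak A$ if $\pi(\Lambda[A])=Z$ for all $A\in\mathfrak A$;
- *rejects* $\mathfrak B$ if $\pi(\Lambda[B])=0$ for all $B\in\mathfrak B$;
- is *isotropic* if $\Lambda$ is isotropic.

The matrices $(G,F)$ of [1] correspond to $\Lambda=\ker G^T$ and $\pi=F^T|_\Lambda$, with $2d_j$ rows assigned to server $j$. Isotropy means that $\operatorname{Im}G$ contains a maximal isotropic subspace, which is the condition used in [1] for CQSPIR.

## III. Our model

The files are quantum systems $M_1,\dots,M_f$ of a common dimension $m\ge2$. Their joint state $\rho$ is arbitrary and unknown. Its reduced state on $M_k$ is written $\rho_k$. All systems are finite-dimensional.

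**Protocol 1 (QQSPIR protocol).**

- **STEP 1: Storage.** The dealer applies a channel from $M_1\cdots M_f$ to $S_1\cdots S_n$ and gives $S_j$ to server $j$. This step can also distribute randomness and entanglement among the servers. In addition, the servers and the user may share a state on $P_1\cdots P_nE$, in tensor product with all other systems. Server $j$ holds $P_j$, and the user holds $E$.
- **STEP 2: User's encoding.** To retrieve file $k$, the user draws a classical query $Q=(Q_1,\dots,Q_n)$ from a distribution on a finite set that depends on $k$. The user sends $Q_j$ to server $j$.
- **STEP 3: Servers' encoding.** Server $j$ applies a channel depending on $Q_j$ from $S_jP_j$ to a fixed system $D_j$, and sends $D_j$. We write $\mathcal N_Q(\rho)$ for the resulting state on $D_1\cdots D_nE$.
- **STEP 4: Decoding.** When the answers of $A\in\mathfrak A$ arrive, the user applies a channel depending on $(k,Q,A)$ from $D_AE$ to $M_k$.

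**Definition 1.** The protocol is *$(\mathfrak A,\mathfrak B)$-secure* if the following conditions hold. Here $Q$ ranges over the queries of positive probability for the target $k$.

- **Correctness:** The output is $\rho_k$ for all $k$, $Q$, $\rho$, and $A\in\mathfrak A$.
- **User secrecy:** For every $B\in\mathfrak B$, the distribution of $Q_B$ does not depend on $k$.
- **Server secrecy:** For all $k$ and $Q$, the state $\mathcal N_Q(\rho)$ depends on $\rho$ only through $\rho_k$.

As in [1], server secrecy concerns honestly generated queries. By linearity, correctness also preserves entanglement with a reference system.

The *rate* is $\log m/\sum_j\log\dim D_j$. The *capacity* $C_f$ is the supremum of the rates of secure protocols with $f$ files.

## IV. Capacity results

Our protocols do not use $P_1,\dots,P_n,E$, while our upper bounds allow them. Hence both theorems hold with and without prior entanglement between the servers and the user.

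**Theorem 1.** Consider the $(r,t,n)$ structure with $1\le t<r\le n$ and $r>n/2$. Let $f\ge2$.

(i) If $r-t\le n/2$, then
$$C_f=\frac1n\min\Big\{r-t,\ \frac{2r-n}{f}\Big\}.$$

(ii) If $r-t>n/2$, then $C_\infty\le C_f\le C_\infty+2t/f$, where
$$C_\infty:=\frac1n\cdot\frac{2\ell\ell'}{\ell+\ell'},\qquad
\ell:=r-t-\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad
\ell':=r-t-\Big\lceil\frac{n-1}2\Big\rceil .$$

For odd $n$ we have $\ell=\ell'=\delta$, and for even $n$ these numbers are $\delta\pm\frac12$. This gives the expressions in the abstract.

In both cases, $\lim_fC_f$ is strictly smaller than the QQSS rate $\min\{r-t,2r-n\}/n$ of [1, Corollary 2]. Thus the rate-preserving correspondence between linear SS and SPIR does not extend to the QQ setting.

**Theorem 2.** For every access structure there is a constant $c>0$ such that the following statements hold for all $f\ge2$.

(i) If two members of $\mathfrak A$ are disjoint, no secure protocol exists.

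(ii) If no two members of $\mathfrak A$ are disjoint, but $A\cap A'\subset B\cup B'$ for some $A,A'\in\mathfrak A$ and $B,B'\in\mathfrak B$, then $c/f\le C_f\le1/f$.

(iii) If $A\cap A'\not\subset B\cup B'$ for all $A,A'\in\mathfrak A$ and $B,B'\in\mathfrak B$, then $C_f\ge c$.

When all servers answer, (iii) says that no two colluding sets cover the servers. This is the $Q^2$ condition of Hirt and Maurer for secure multiparty computation [10].

## V. Linear QQSPIR protocols

### A. A criterion for correctness and server secrecy

**Lemma 1.** Fix $k$ and $Q$ in a protocol without $P_1,\dots,P_n,E$. Suppose that each file is $\mathcal H(Z)$ and that $D_j=\mathcal H(X_j)$. Let $(\Lambda,\pi)$ be an MMSP such that $\pi$ preserves the forms and, for all $\rho$,
$$\operatorname{Tr}W(x)\mathcal N_Q(\rho)=\begin{cases}\operatorname{Tr}W(\pi x)\rho_k,&x\in\Lambda,\\0,&x\in X\setminus\Lambda.\end{cases}\tag{2}$$
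Then $\mathcal N_Q(\rho)$ depends only on $\rho_k$. Moreover, file $k$ can be decoded from $D_A$ if and only if $\pi(\Lambda[A])=Z$.

*Proof.* The first claim holds because the $W(x)$ form a basis.

Suppose $\pi(\Lambda[A])=Z$, and choose a linear right inverse $s:Z\to\Lambda[A]$ of $\pi$. The operators $W(sz)$ act on $D_A$ and form a Weyl system for $Z$. By (W1), they identify a tensor factor of $D_A$ with $\mathcal H(Z)$. By (2), the state of this factor is $\rho_k$.

Conversely, suppose $z\notin\pi(\Lambda[A])$. For small $\epsilon>0$, the states $I/m$ and $I/m+\epsilon(W(z)+W(-z))$ of file $k$ are distinct. By (2), they give the same state on $D_A$. ∎

### B. Definition of linear protocols

Let $(\Lambda,\pi)$ be an isotropic MMSP over $\mathbb F$. A *storage code* consists of a symplectic space $V=\bigoplus_jV_j$, an isotropic subspace $N$, and a map $\iota:Z\to N^\perp$ as in (W3). A linear map $X\to V$ is *local* if it is a direct sum of maps $X_j\to V_j$. For $b\in\{0,1\}$, define
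$$\mathcal Q_b:=\{\Theta:X\to V\text{ local}\ :\ \Theta\lambda-b\,\iota\pi\lambda\in N\text{ for all }\lambda\in\Lambda\}.$$
The set $\mathcal Q_0$ is a vector space, and $\mathcal Q_1$ is either empty or a coset of it.

A query selects Weyl operators on the storage of each server. Their commutation form may be degenerate, in which case they do not define a subsystem of $d_j$ qudits. We avoid this by a field extension. Let $\mathbb K=\mathbb F(\theta)$ have degree greater than $2\max_jd_j$ over $\mathbb F$. The quantum systems below are built from the spaces extended to $\mathbb K$, while the queries are chosen over $\mathbb F$.

**Protocol 2 (Linear QQSPIR protocol with $(\Lambda,\pi)$).**

- **STEP 1: Storage.** The dealer encodes each file $\mathcal H(Z)$ separately by the isometry $J$ of (W3). The dealer also distributes the state $\sigma_\Lambda$ of (W2), for the space $X$ with the form $\theta[\cdot,\cdot]$.
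- **STEP 2: User's encoding.** The user randomly chooses $Q^k\in\mathcal Q_1$ and $Q^i\in\mathcal Q_0$ for $i\ne k$. Server $j$ receives the blocks $Q^1_j,\dots,Q^f_j$.
- **STEP 3: Servers' encoding.** Server $j$ considers the operators
$$\widehat W_j(x):=W(Q^1_jx)\otimes\cdots\otimes W(Q^f_jx)\otimes W(x),\qquad x\in X_j,$$
where the last factor acts on its part of $\sigma_\Lambda$. It sends the tensor factor $D_j$ on which they act, given by (W1).
- **STEP 4: Decoding.** The user applies the decoder of Lemma 1.

We check that STEP 3 is well defined. The operators $\widehat W_j$ satisfy the Weyl relations for the form
$$\langle x,x'\rangle_j:=\theta[x,x']+\sum_{i=1}^f[Q^i_jx,Q^i_jx'].\tag{3}$$
Its Gram determinant is a polynomial in $\theta$ of degree $2d_j$ with coefficients in $\mathbb F$. By the choice of $\theta$, it is nonzero. Thus (W1) applies, and $\dim D_j=|\mathbb K|^{d_j}$. The rate is $L/\sum_jd_j$ for every $f$.

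### C. Characterization by multiplicative MMSPs

**Definition 2.** An MMSP is *$\mathfrak B$-multiplicative* if, for all $B,B'\in\mathfrak B$, there are bilinear forms $\beta_j^{B,B'}$ on $X_j$ such that
$$[\pi\lambda,\pi\lambda']=\sum_{j\notin B\cup B'}\beta^{B,B'}_j(\lambda_j,\lambda'_j)\qquad\text{for all }\lambda,\lambda'\in\Lambda.$$

**Theorem 3.** Let $f\ge2$, and let $(\Lambda,\pi)$ be an isotropic MMSP over a field of odd order. The following conditions are equivalent.

- **(A1)** Protocol 2 with $(\Lambda,\pi)$ is $(\mathfrak A,\mathfrak B)$-secure for some storage code and some query distributions.
- **(A2)** The MMSP accepts $\mathfrak A$ and is $\mathfrak B$-multiplicative.

*Proof.* We first apply Lemma 1 with the forms (3). The stored state is $J^{\otimes f}\rho J^{\dagger\otimes f}\otimes\sigma_\Lambda$. If $x\notin\Lambda$, the expectation of $\bigotimes_j\widehat W_j(x_j)$ vanishes by (W2). If $x\in\Lambda$, then (W3) gives
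$$W(Q^kx)J=JW(\pi x),\qquad W(Q^ix)J=J\quad(i\ne k).$$
This proves (2). For $x,x'\in\Lambda$, the isotropy of $\Lambda$ and $N$ gives $\sum_j\langle x_j,x'_j\rangle_j=[\pi x,\pi x']$. Hence server secrecy always holds, and correctness is equivalent to acceptance.

*(A1)⇒(A2).* Let $B\in\mathfrak B$. By user secrecy, some possible query for target 1 agrees on $B$ with a possible query for target 2. The difference of their maps for file 1 is an element $\Theta^B\in\mathcal Q_1$ whose blocks vanish on $B$. The definition of $\mathcal Q_1$ gives
$$[\Theta^B\lambda,\Theta^{B'}\lambda']=[\pi\lambda,\pi\lambda']\qquad(\lambda,\lambda'\in\Lambda).\tag{4}$$
Thus we can take $\beta_j^{B,B'}(x,x'):=[\Theta^B_jx,\Theta^{B'}_jx']$.

*(A2)⇒(A1).* We construct a storage code. Let $V_j^0$ be the direct sum of copies of $X_j$ indexed by the sets $B\in\mathfrak B$ with $j\notin B$. Give it the alternating form
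$$[v,v']:=\frac12\sum_{B,B'}\Big(\beta_j^{B,B'}(v_B,v'_{B'})-\beta_j^{B,B'}(v'_B,v_{B'})\Big).$$
Embed $V_j^0$ in a symplectic space $V_j$ by adjoining a partner for each basis vector of its radical. Let $\Theta_j^B$ be the inclusion of the copy indexed by $B$ when $j\notin B$, and zero otherwise. Definition 2 shows that (4) holds.

For $y=(\lambda^B)_{B\in\mathfrak B}\in\Lambda^{\mathfrak B}$, put
$$\widetilde\Theta y:=\sum_B\Theta^B\lambda^B,\qquad\widetilde\pi y:=\sum_B\pi\lambda^B.$$
By (4), $[\widetilde\Theta y,\widetilde\Theta y']=[\widetilde\pi y,\widetilde\pi y']$. By acceptance, $\widetilde\pi$ has a linear right inverse $s$. Therefore $N:=\widetilde\Theta(\ker\widetilde\pi)$ and $\iota:=\widetilde\Theta s$ form a storage code. Since $y-s\widetilde\pi y\in\ker\widetilde\pi$, every $\Theta^B$ belongs to $\mathcal Q_1$.

Let the user choose the $Q^i$ independently and uniformly. We have $\mathcal Q_1=\Theta^B+\mathcal Q_0$, and $\Theta^B$ vanishes on $B$. Hence the uniform distributions on $\mathcal Q_0$ and $\mathcal Q_1$ have the same marginal on $B$. This is user secrecy. ∎

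The next theorem is proved in Appendix A.

**Theorem 4.** An isotropic MMSP satisfying (A2) exists in each of the following cases.

(i) The structure is $(r,t,n)$ with $t\ge1$ and $r-t>n/2$. Here we can take $L=2\ell\ell'$ and $d_j=\ell+\ell'$, over any field of odd order $q\ge n+\ell\ell'$.

(ii) The structure satisfies the condition of Theorem 2(iii). Here we can take $L=1$ and $d_j\le2|\mathfrak A|$.

Theorems 3 and 4 give the lower bound in Theorem 1(ii), and they prove Theorem 2(iii).

**Remark 1.** Protocol 2 also allows private writing. On the stored state, the Weyl operators of the decoded factor act as the Weyl operators of file $k$. Suppose that the user applies any operation to this factor and returns $D_A$, and that the other servers have kept their systems. The servers then hold the original encoding of the updated files, and the protocol can be run again.

## VI. Protocols whose download grows with the number of files

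### A. Threshold structures

In this subsection, the servers send their entire quantum storage. Server secrecy is obtained without additional download, by encoding the files jointly and randomizing the unwanted ones. This protocol is outside the class of Theorem 3.

**Lemma 2.** Let $1\le t<r\le n$, $r>n/2$, and $L:=\min\{f(r-t),2r-n\}$. For sufficiently large odd $q$, there are symplectic spaces $V_j$ of dimension $2f$, an isotropic $N\subset V=\bigoplus_jV_j$, and a form-preserving linear map $\iota:Z^f\to N^\perp$ with the following property. Let $\iota_k$ be the restriction of $\iota$ to the $k$-th copy of $Z=\mathbb F^{2L}$, and define
$$\Lambda_k:=\iota_kZ+N,\qquad\pi_k(\iota_kz+v):=z\quad(v\in N).$$
Then, for all $k$, we have $\pi_k(\Lambda_k[A])=Z$ when $|A|=r$, and $\Lambda_k[B]=0$ when $|B|=t$.

Lemma 2 is proved in Appendix B. The number $s:=\dim\Lambda_k^\perp$ does not depend on $k$.

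**Protocol 3 (QQSPIR protocol with joint storage).**

- **STEP 1: Storage.** The dealer encodes all files together by the isometry of (W3) for $(N,\iota)$. All servers also receive the same uniform vector $\xi\in\mathbb F^s$.
- **STEP 2: User's encoding.** The user chooses a uniformly random linear bijection $Q:\mathbb F^s\to\Lambda_k^\perp$. Server $j$ receives the component $Q_j:\mathbb F^s\to V_j$.
- **STEP 3: Servers' encoding.** Server $j$ applies $W(Q_j\xi)$ and sends $D_j=\mathcal H(V_j)$.
- **STEP 4: Decoding.** The user applies the decoder of Lemma 1.

**Proposition 1.** Under the assumptions of Lemma 2, Protocol 3 is secure for the $(r,t,n)$ structure. Its rate is $\min\{r-t,(2r-n)/f\}/n$.

*Proof.* The vector $Q\xi$ is uniform on $\Lambda_k^\perp$. Averaging over $\xi$ therefore preserves the expectation of $W(v)$ for $v\in\Lambda_k$, and makes it zero for all other $v$. Together with (W3), this gives (2) for $(\Lambda_k,\pi_k)$. Since $\pi_k$ preserves the forms, Lemmas 1 and 2 give correctness and server secrecy.

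Let $|B|=t$ and $V_B:=\bigoplus_{j\in B}V_j$. The orthogonal complement in $V_B$ of the projection of $\Lambda_k^\perp$ is $\Lambda_k[B]=0$. Hence $Q_B:\mathbb F^s\to V_B$ is surjective. Its distribution is invariant under right multiplication by $GL_s(\mathbb F)$, which acts transitively on such surjections. So $Q_B$ is a uniform surjection for every $k$.

The rate is $L/(nf)$. ∎

This gives the lower bound in Theorem 1(i).

### B. General access structures

**Proposition 2.** If no two members of $\mathfrak A$ are disjoint, then $C_f\ge c/f$ for a constant $c>0$ depending only on the access structure.

*Proof.* We use two known results.

1. If no two members of $\mathfrak A$ are disjoint, a qudit can be encoded so that every $A\in\mathfrak A$ recovers it [14].
2. Every access structure has a perfectly secure classical SPIR protocol for files in $\mathbb F^2$ whose download does not depend on $f$ ([17]; see also [1, Proposition 3]).

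The dealer chooses independent uniform keys $z_1,\dots,z_f\in\mathbb F^2$, applies $W(z_i)$ to file $i$, and encodes each result by the first scheme. Every server also receives all keys and its randomness for the classical protocol. The servers send all their quantum shares, and the user retrieves $z_k$ by classical SPIR.

Correctness and user secrecy follow from those of the two components. Given the query, the distribution of the classical answers depends only on $z_k$. Averaging over the other keys replaces the other files by completely mixed states, which gives server secrecy. The download is $O(f)$ qudits. ∎

## VII. Upper bounds

### A. Consequence of user secrecy

Fix a secure protocol. Let each $M_i$ be maximally entangled with a reference system $R_i$. Write
$$R:=R_1\cdots R_f,\qquad\mu:=\log m,\qquad\sigma:=\frac1n\sum_j\log\dim D_j.$$
The rate is $\mu/(n\sigma)$.

In Subsections A–C, we include a classical copy of $Q_j$ in $P_j$, and a classical copy of $Q$ in $E$. For target $k$, the system $P_1\cdots P_nE$ is then in a state $\tau_k$, in tensor product with $RS_1\cdots S_n$. Each server applies a fixed channel $S_jP_j\to D_j$. By user secrecy, the reduced state of $\tau_k$ on $P_B$ does not depend on $k$ for $B\in\mathfrak B$.

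For disjoint $U,T\subset[n]$, define
$$Y_k(U,T):=S_UP_UD_TE\,R_1\cdots R_{k-1}.$$
Quantities involving this system are evaluated with target $k$, after the servers in $T$ have answered and before those in $U$ have done so.

The $R_i$ are independent, so the chain rule gives
$$\sum_kI(R_k;Y_k(U,\emptyset))=I(R;S_U).\tag{5}$$
The answers of $U$ can be generated from $S_UP_U$. Hence correctness and (I2) give
$$I(R_k;Y_k(U,T))=2\mu\qquad\text{if }U\cup T\in\mathfrak A.\tag{6}$$

**Lemma 3.** If $B\in\mathfrak B$ is disjoint from $U$, then
$$\sum_kI(R_k;Y_k(U,B))\le I(R;S_U)+2\log\dim D_B.$$

*Proof.* Let $O$ purify the common reduced state on $P_B$. Every extension of a state can be obtained by a channel on its purifying system. Thus $\tau_k$ is obtained by a channel $O\to P_{[n]\setminus B}E$, and this channel commutes with the operations of the servers in $B$. By (I2),
$$I(R_k;Y_k(U,B))\le I(R_k;S_UD_BO\,|\,R_1\cdots R_{k-1}).$$
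The right-hand sides are all evaluated on the same state. Their sum is $I(R;S_UD_BO)$, which is at most $I(R;S_UO)+2\log\dim D_B$ by (I1). Finally, $O$ is independent of $RS_U$. ∎

### B. The no-cloning bound

**Proposition 3.** Let $A,A'\in\mathfrak A$ and $B,B'\in\mathfrak B$. If $A\cap A'\subset B\cup B'$, then
$$f\mu\le\log\dim D_{A\cap A'}.$$

*Proof.* Partition $A\cap A'$ into $T\subset B$ and $T'\subset B'$. The sets $U:=A\setminus T$ and $U':=A'\setminus T'$ are disjoint. By (6) and Lemma 3,
$$2f\mu\le I(R;S_U)+2\log\dim D_T,\qquad 2f\mu\le I(R;S_{U'})+2\log\dim D_{T'}.$$
Add these inequalities, and use $I(R;S_U)+I(R;S_{U'})\le2f\mu$ from (I3). ∎

When $A\cap A'=\emptyset$, the conclusion contradicts $m\ge2$. This proves Theorem 2(i). Propositions 2 and 3 prove Theorem 2(ii).

### C. The upper bound above the boundary

We now prove the upper bound in Theorem 1(ii). Put $g:=r-t$, so that $n/2<g<n$.

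Choose $k$ uniformly. Independently, choose disjoint sets $U,T$ of sizes $u,s$ uniformly. When $u+s<n$, also choose a uniform server $j\notin U\cup T$. Define
$$\begin{aligned}
\phi(u,s)&:=\mathbb E\,I(R_k;Y_k(U,T)),\\
\gamma(u,s)&:=\mathbb E\,[H(D_j|Y_k(U,T))+\log\dim D_j],\\
\bar\gamma(u,s)&:=\mathbb E\,[H(D_j|Y_k(U,T)R_k)+\log\dim D_j].
\end{aligned}$$

By (I1) and (I2), we have $0\le\bar\gamma\le\gamma\le2\sigma$, and both functions are nonincreasing in each argument. An answer is obtained from the server's systems by a channel, so
$$\bar\gamma(u+1,s)\le\bar\gamma(u,s+1).\tag{7}$$
The chain rule gives
$$\phi(u,s+1)-\phi(u,s)=\gamma(u,s)-\bar\gamma(u,s)\ge0.\tag{8}$$
By (5), $\phi(u,0)=\frac1f\mathbb E\,I(R;S_U)$. This is nondecreasing in $u$, and (I3) gives
$$\phi(u,0)+\phi(n-u,0)\le2\mu.\tag{9}$$
Put $\epsilon:=2t\sigma/f$. For $0\le u\le g$, Lemma 3 and (6) give
$$\phi(u,t)\le\phi(u,0)+\epsilon,\qquad\phi(u,r-u)=2\mu.\tag{10}$$

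The main step is to control every $\phi(u,0)$ by the single nonincreasing sequence $c(u):=\bar\gamma(u,t-1)$, $0\le u\le g$. Define
$$b(u):=\sum_{v=u+1}^g\big(c(u)-c(v)\big)\ge0\quad(0\le u<g),\qquad b(u):=0\quad(u\ge g).$$

**Lemma 4.** For $0\le u\le n$, we have $2\mu-\phi(u,0)\le b(u)+n\epsilon$.

*Proof.* Let $u\le g$. By (8) and (10), $\gamma(u,t-1)\le c(u)+\epsilon$. For $t\le s\le r-u-1$, monotonicity and repeated use of (7) give
$$\gamma(u,s)\le c(u)+\epsilon,\qquad\bar\gamma(u,s)\ge c(u+s-t+1).$$
Using (8) and (10) again, we obtain
$$2\mu-\phi(u,0)\le\epsilon+\sum_{s=t}^{r-u-1}\big(\gamma(u,s)-\bar\gamma(u,s)\big)\le b(u)+(g-u+1)\epsilon.$$
This proves the claim because $g+1\le n$. For $u>g$, use $\phi(u,0)\ge\phi(g,0)$. ∎

Put $\mu':=\mu-n\epsilon$. Lemma 4 and (9) imply
$$b(u)+b(n-u)\ge2\mu'.\tag{11}$$
For $u<g$, the definition of $b$ gives $b(u)-b(u+1)=(g-u)(c(u)-c(u+1))$. Summation by parts yields
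$$2\sigma\ge c(0)-c(g)=\sum_{u=0}^{g-1}\frac{b(u)-b(u+1)}{g-u}=\sum_{u=0}^{g-1}w_u\,b(u),\tag{12}$$
where
$$w_0:=\frac1g,\qquad w_u:=\frac1{g-u}-\frac1{g-u+1}\quad(1\le u<g).$$
These weights are positive, they increase for $u\ge1$, and $\sum_{v\le u}w_v=1/(g-u)$.

Consider an index $u<n/2$ in (12).

- If $n-u\ge g$, then $b(n-u)=0$. By (11), the term with index $u$ is at least $2\mu'w_u$.
- If $n-u<g$, then $u\ge1$ and $w_{n-u}\ge w_u$. By (11), the terms with indices $u$ and $n-u$ sum to at least $2\mu'w_u$.

Together these terms contribute at least $2\mu'/\ell$. For even $n$, the remaining index $n/2$ contributes at least $\mu'w_{n/2}=\mu'(1/\ell'-1/\ell)$. For both parities, therefore,
$$2\sigma\ge(\mu-n\epsilon)\Big(\frac1\ell+\frac1{\ell'}\Big).$$
Rearranging gives $\mu/(n\sigma)\le C_\infty+2t/f$. This completes the proof of Theorem 1(ii). ∎

### D. The upper bound below the boundary

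Assume $r-t\le n/2$, so that $2r-n\le2t$. Every set of $2r-n$ servers is the intersection of two sets of size $r$, and it is covered by two sets of size $t$. Averaging Proposition 3 over these sets gives
$$f\mu\le(2r-n)\sigma.$$

For the other bound, we return to the systems $P_j$ and $E$ of Protocol 1. Fix a possible query $Q$ for target 1, and sets $B\subset A$ of sizes $t$ and $r$. By user secrecy, some possible query $Q'$ for target 2 satisfies $Q'_B=Q_B$.

Under $Q'$, server secrecy implies that the channel $\mathcal N_{Q'}$ discards file 1. Hence $I(R_1;D_BE)=0$. The state on $R_1D_BE$ is the same under $Q$. Correctness and (I1) now give
$$2\mu=I(R_1;D_{A\setminus B}\,|\,D_BE)\le2\log\dim D_{A\setminus B}.$$
Averaging over $B\subset A$ gives $\mu\le(r-t)\sigma$. Together with Proposition 1, this proves Theorem 1(i). ∎

**Remark 2.** Subsections A–C use only correctness and the stated properties of $\tau_k$. Their bounds therefore hold without server secrecy. They also hold for one round of quantum queries, when user secrecy means that the joint state of the queries and prior entanglement of $B$ does not depend on $k$. Neither relaxation changes $\lim_fC_f$ for threshold structures.

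## VIII. Examples

**Example 1.** Let $n=r=3$ and $t=1$, and take distinct nonzero $\alpha_1,\alpha_2,\alpha_3$. Let $X_j=\mathbb F^2$ with $\kappa_j$ times the standard form. Put $\Lambda=\{(z,z,z)\}$ and $\pi(z,z,z)=z$. This MMSP is isotropic by (1). It is multiplicative because any single server's components of two vectors determine both vectors.

Hence three servers can deliver one of arbitrarily many unknown qudits by sending one qudit each. By Theorem 1, the rate $1/3$ is asymptotically optimal. With two servers, the capacity is exactly $1/f$. For $r=n$, $t=1$, and $n=2,\dots,7$, the limits are $0,\frac13,\frac13,\frac25,\frac25,\frac37$.

**Example 2.** Let $\mathfrak A=\{\{1,2\},\{2,3\},\{1,2,3\}\}$, and let $\mathfrak B$ consist of the sets of size at most one. This structure has a QQSS protocol [1, Example 2]. However, $\{1,2\}\cap\{2,3\}=\{2\}$ belongs to $\mathfrak B$. By Proposition 3, server 2 must send at least as many qubits as all the files contain.

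## IX. Conclusion

We have added SPIR for unknown quantum files to the settings of [1]. A rate independent of the number of files is possible exactly when every two qualified sets share a server outside any two colluding sets. For the linear protocols of Section V, the additional requirement on an MMSP is multiplicativity. For threshold structures, these protocols attain the asymptotic capacity whenever it is positive.

For $r-t>n/2$, we have not determined $C_f$ exactly at finite $f$. It does depend on $f$, since Proposition 1 gives $C_2>C_\infty$. The exact capacities for general access structures, for interactive protocols, and against a dishonest user are also left open.

## Appendix A. Proof of Theorem 4

*(i)* We have $\ell\ge\ell'\ge1$. Put $h:=n-r+\ell$ and $h':=n-r+\ell'$. Since $t\ge1$,
$$h'\le h=n-t-\Big\lfloor\frac{n-1}2\Big\rfloor\le\frac n2,\qquad h+h'=n-2t+1.\tag{13}$$
Choose distinct field elements $\alpha_j$ and $\zeta_{ab}$, for $j\in[n]$, $a\in[\ell']$, and $b\in[\ell]$. Consider all tuples of polynomials $p_{e,a}$ and $p'_{e,b}$, with $e\in\{1,2\}$, such that
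$$\deg p_{e,a}<h,\qquad\deg p'_{e,b}<h'.$$

Each tuple defines a vector $\lambda$, whose component $\lambda_j\in X_j:=\mathbb F^{2(\ell+\ell')}$ lists the values at $\alpha_j$. Let $\Lambda$ be the space of these vectors. The vector determines the tuple because $h\le n$.

The form on $X_j$ is $\kappa_j$ times the standard form that pairs the coordinate of $p_{1,a}$ with that of $p_{2,a}$, and the coordinate of $p'_{1,b}$ with that of $p'_{2,b}$. Let $Z$ be a sum of $2\ell\ell'$ symplectic planes indexed by $(e,a,b)$, and set
$$(\pi\lambda)_{e,a,b}:=\big(p_{e,a}(\zeta_{ab}),\ p'_{e,b}(\zeta_{ab})\big).$$

*Isotropy.* The products of polynomials that occur in $[\lambda,\lambda']$ have degree at most $2h-2\le n-2$. Hence $[\lambda,\lambda']=0$ by (1).

*Acceptance.* Let $|A|=r$. We can make $p_{e,a}$ vanish at the $n-r$ points $\alpha_j$ with $j\notin A$, and prescribe its $\ell$ values at the points $\zeta_{ab}$. These are $h$ interpolation conditions. The same argument applies to $p'_{e,b}$ with $h'$ conditions.

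*Multiplicativity.* The value $[\pi\lambda,\pi\lambda']$ is a signed sum of terms $(pp')(\zeta_{ab})$. In each term, one factor comes from $\lambda$ and the other from $\lambda'$, and $\deg(pp')\le h+h'-2=n-2t-1$. At least $n-2t$ servers lie outside $B\cup B'$. Interpolation therefore expresses each term as a fixed linear combination of the products $p(\alpha_j)p'(\alpha_j)$ with $j\notin B\cup B'$.

*(ii)* We use replicated sharing, multiplied as in [13]. Let $Z=\mathbb F^2$. For each family $(z_A)_{A\in\mathfrak A}$ of elements of $Z$, define
$$\lambda_j:=(z_A)_{A\ni j},\qquad\pi\lambda:=\sum_Az_A.$$
Regard the space of possible $\lambda_j$ as a maximal isotropic subspace of a symplectic space $X_j$. Then $d_j\le2|\mathfrak A|$, and $\Lambda$ is isotropic.

If only $z_A$ is nonzero, then $\lambda\in\Lambda[A]$. This gives acceptance. Finally,
$$[\pi\lambda,\pi\lambda']=\sum_{A,A'}[z_A,z'_{A'}].$$
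Assigning each term to a server in $(A\cap A')\setminus(B\cup B')$ gives the forms of Definition 2. ∎

## Appendix B. Proof of Lemma 2

Put $e:=2r-n$ and $g:=r-t$. Let $V_j=\mathbb F^{2f}$ with $\kappa_j$ times the standard form. Let $N$ consist of the evaluations at $\alpha_1,\dots,\alpha_n$ of $2f$-tuples of polynomials of degree less than $n-r$.

By (1) and a dimension count, $N^\perp$ consists of the evaluations of tuples of degree less than $r$. Hence $N$ is isotropic, and $\overline V:=N^\perp/N$ is symplectic of dimension $2fe$.

For $|T|\le r$, counting zeros of polynomials gives
$$N[T]=0,\qquad\dim N^\perp[T]=2f\max\{0,|T|-n+r\}.$$
Thus $N^\perp[A]$ maps onto $\overline V$ when $|A|=r$. When $|B|=t$, the space $N^\perp[B]$ maps injectively onto a subspace $\overline V_B$ of dimension $2f\max\{0,e-g\}$. Since $L=\min\{fg,e\}$, we have
$$2fL\le\dim\overline V,\qquad 2L+\dim\overline V_B\le\dim\overline V.\tag{14}$$

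By the first inequality, $\overline V$ contains $f$ mutually orthogonal symplectic subspaces of dimension $2L$. Apply one uniformly random symplectic automorphism to them, and call the results $Z_1,\dots,Z_f$.

By Witt's theorem, each $Z_k$ is uniform among the symplectic subspaces of dimension $2L$. It is therefore distributed as the span of $2L$ independent uniform vectors, conditioned on a nonzero Gram determinant. Before conditioning, this determinant vanishes with probability at most $4L/q$, by the Schwartz–Zippel lemma. By (14), the vectors are dependent modulo $\overline V_B$ with probability at most $2L/q$. Hence, for $q>4L$,
$$\Pr[Z_k\cap\overline V_B\ne0]\le\frac{2L}{q-4L}.$$
For large $q$, a union bound gives a choice with $Z_k\cap\overline V_B=0$ for all $k$ and $B$.

Identify each $Z_k$ with $Z$, and lift linearly to $N^\perp$. This defines a form-preserving map $\iota$, and $\Lambda_k$ is the preimage of $Z_k$ in $N^\perp$. Since $N^\perp[A]$ maps onto $\overline V$, we have $\pi_k(\Lambda_k[A])=Z$. A vector of $\Lambda_k[B]$ maps into $Z_k\cap\overline V_B=0$, so it lies in $N[B]=0$. ∎
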